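# Nearly Tight Adaptivity Gaps for Stochastic Exploration of Bounded-Weighted-Depth Trees and Spiders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic graph exploration, a strategy grows a connected subgraph from a root, paying random edge costs and collecting vertex rewards. We compare adaptive strategies with budget $1$ to non-adaptive strategies with budget $1+\gamma\le2$. Cohen bounded the gap between them by $O(1/\epsilon^2)$ on trees in which every root path has truncated expected cost at most $(1-\epsilon)(1+\gamma)$, and by $O(1/\gamma)$ on spiders. We show how far these bounds can be improved. In the first class, we construct caterpillars with gap $\Omega(\min\{\epsilon^{-1/2},\gamma^{-1/3}\})$. For $\gamma>0$, we prove that they are the worst instances up to a factor $(\epsilon\gamma)^{-o(1)}$, as $\epsilon\gamma\to0$. In particular, the gap at budget $1+\epsilon$ is $\epsilon^{-1/3+o(1)}$. Without augmentation it is $\Theta(1/\epsilon)$. On spiders, the gap is $\log_2(1/\gamma)$ up to an additive constant. The near-optimality of the caterpillars follows from a decoupling inequality for lower tails of adapted sums.

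**Keywords:** Stochastic optimization · Graph exploration · Adaptivity gap · Lower bounds

## 1 Introduction

When a network is explored under a budget, the cost of a link often becomes known only after it has been paid. An adaptive strategy can react to these costs, while a non-adaptive one follows a list prepared in advance. Lists are simpler to store and execute, but they can lose a factor $\Omega(n)$ on an $n$-vertex tree [1].

Cohen [4] identified two classes of trees on which the loss is independent of $n$. One consists of trees in which every vertex is affordable in expectation, with some margin. The other consists of spiders, provided the list receives a little extra budget. The guarantees deteriorate polynomially as the margin or the extra budget shrinks. We ask how much of this deterioration is necessary.

**Problem Definition.** An instance is a finite tree with root $r$, non-negative vertex rewards, and independent non-negative edge costs with known distributions. A strategy repeatedly probes an edge leaving its current subtree and pays the realized cost. It collects the reward of the new vertex if the total cost is within budget, and halts otherwise.

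Let $\mathrm{OPT}$ be the best expected reward of an adaptive strategy with budget $1$. Let $\mathrm{NA}$ be the best expected reward of a list with budget $B=1+\gamma$, where $0\le\gamma\le1$. The *gap* of the instance is $\mathrm{OPT}/\mathrm{NA}$.

The *weighted depth* of an instance is the largest expected cost of a root path, after each edge cost is truncated at $B$. For $0<\epsilon\le1/2$, let $G(\epsilon,\gamma)$ be the supremum of the gap over instances of weighted depth at most $B(1-\epsilon)$. A *spider* is a tree in which only the root may have several children. No depth bound is imposed on spiders.

### 1.1 Summary of Results and Techniques

**Bounded Weighted Depth Trees.** Theorem 13 of [4] gives $G(\epsilon,\gamma)=O(\epsilon^{-2})$. Our main result is a lower bound with a nearly matching upper bound (Theorems 13 and 11). For $\gamma>0$,

$$\Omega\big(\min\{\epsilon^{-1/2},\gamma^{-1/3}\}\big)\ \le\ G(\epsilon,\gamma)\ \le\ \min\{\epsilon^{-1/2},\gamma^{-1/3}\}\cdot(\epsilon\gamma)^{-o(1)},$$

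where $o(1)$ refers to $\epsilon\gamma\to0$. We also settle $\gamma=0$ up to a constant factor (Theorems 8 and 13). For fixed $\alpha$ and $\epsilon\to0$, this gives three regimes.

| Extra budget $\gamma$ | $G(\epsilon,\gamma)$ |
|---|---|
| $\epsilon^\alpha$ with $0\le\alpha\le3/2$ | $\epsilon^{-\alpha/3+o(1)}$ |
| $\epsilon^\alpha$ with $\alpha\ge3/2$ | $\epsilon^{-1/2+o(1)}$ |
| $0$ | $\Theta(\epsilon^{-1})$ |

We do not determine the transition between the last two rows, where $\gamma$ is superpolynomially small in $\epsilon$.

**Spider Graphs.** Theorem 11 of [4] bounds the gap on spiders by $24/\gamma$. We show that for $\gamma>0$ the worst-case gap lies between $\log_2(1/\gamma)-3$ and $\log_2(1/\gamma)+42$ (Example 14 and Theorem 7). Here the lower bound is the instance of [1] with different parameters, and the new part is its optimality.

**Our Techniques.** The main example is a path of $m$ edges with slowly increasing costs, each of which is free with probability $q$. An adaptive strategy waits for a free edge and then takes a leaf that exactly fits its remaining budget. It succeeds with probability about $mq$. A list needs either one specified edge or any two edges to be free, which has probability $O(q+m^2q^2)$. The choice $q=m^{-2}$ gives gap $\Omega(m)$. The depth bound requires $q$ to be at least of order $\epsilon+m\gamma$, and this produces the exponents $1/2$ and $1/3$.

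To show that no tree is much worse, we separate the savings of an adaptive run into a few rare jumps and a remainder. A fresh sample of the same edges can reproduce the remainder at nearly the same cost in probability. For the jumps it has two options. It can duplicate the largest jump, or it can match the largest accurately and duplicate the second largest. Multiplying the two resulting bounds gives the exponent $1/3$.

### 1.2 Related Work

Dean, Goemans and Vondrák [5] proved a constant adaptivity gap for stochastic knapsack, which is the case of a star. See [3] for recent bounds. Bansal and Nagarajan [2] proved a super-constant gap for the related stochastic orienteering problem.

The exploration model is due to Anagnostopoulos, Cohen, Leonardi and Łącki [1]. Their $\Omega(n)$ example, restated in [4], is the closest earlier lower bound. We borrow its idea of waiting for a free edge and then taking a leaf that fits. Its costs grow geometrically, so as stated it gives only logarithmic bounds in $1/\epsilon$ and $1/\gamma$.

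Resampling the probed edges produces a decoupled tangent sequence in the sense of Kwapień and Woyczyński [11]. The usual comparisons for such sequences [6,7] concern moments or lose a constant factor in the size of the sum, whereas we can afford only a small additive error. Our proof uses two classical devices from large deviations, exponential tilting and the separation of large jumps [12].

## 2 Preliminaries

**Notations.** As in [4], $C(v)$ is the cost of the edge entering $v$, with $C(r)=0$, and $\mathcal R(v)$ is the reward of $v$. The set $D(v)$ consists of the vertices on the path from $r$ to $v$. Functions on vertices extend to sets by summation. Put

$$\mu_w(v)=\mathbb E\min\{C(v),w\},\qquad \mu=\mu_B,\qquad S_v=\sum_{u\in D(v)}\min\{C(u),B\}.$$

If the truncated costs of a set sum to less than $B$, so do its true costs. A *rooted subtree* is a connected vertex set containing $r$.

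**Types of Strategies.** A *set strategy* probes a fixed rooted subtree, and is paid only if the whole subtree costs at most $B$. Let $\mathrm{SET}\le\mathrm{NA}$ be the best value of a set strategy. In the upper bounds we fix an adaptive strategy, deterministic without loss of generality. We write $T$ for the random rooted subtree whose rewards it collects, so $C(T)\le1$.

**Standard Inequalities.** We use the following facts.

- (Freedman [8].) Let a martingale start at $0$ and have increments bounded by $K$ in absolute value. The probability that it reaches $y>0$ while its conditional variances sum to at most $V$ is at most $\exp(-y^2/(2V+2Ky))$.
- (Harris [9].) Two events that are decreasing in the same independent real variables are non-negatively correlated.
- (A consequence of the Berry–Esseen theorem.) Let a sum of independent variables, each within $K$ of its mean, have standard deviation $s$. It lies in any given interval of length $K$ with probability $O(K/s)$.

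**Lemma 1.** *We have $\mathbb E\mu(T)\le2B$, and $\Pr[\mu(T)\ge x]\le e^{1-x/4}$ for all $x\ge 0$.*

*Proof.* Lemma 2 of [4] states that the probed edges have expected total $\mu$-weight at most $1+B$. This gives the first claim.

For $Y\in[0,1]$ we have $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. With $Y_v=\min\{C(v),B\}/B$, the product of $e^{\mathbb EY_v/2-Y_v}$ over the probed vertices is therefore a supermartingale. On $T$ its value is at least $e^{\mu(T)/4-1}$. The maximal inequality gives the second claim. ∎

## 3 Bounding the Optimal Adaptive Policy

### 3.1 The Reward of a Fixed Subtree

**Lemma 2.** *Let $H$ be a rooted subtree with $\mu(D(v))\le B(1-\epsilon)$ for all $v\in H$. Then $\mathcal R(H)\le(2+8\mu(H)/B)\,\mathrm{NA}/\epsilon$.*

*Proof.* Traverse $H$ depth-first, with edge lengths $\mu$. Let $t_v\in[0,2\mu(H)]$ be the time of the first visit to $v$. Choose $\tau$ uniformly in $[-B/2,2\mu(H)]$. List the vertices with $t_v\ge\tau$ in depth-first order, preceded by the ancestors of the first of them.

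Suppose that $x=t_v-\tau\ge0$. Every edge that precedes $v$ in the list and lies outside $D(v)$ is traversed between times $\tau$ and $t_v$. The total truncated cost of these edges is thus at most $2x$ with probability at least $1/2$, independently of $S_v$. Hence $v$ is collected with probability at least

$$\frac{1}{2\mu(H)+B/2}\int_0^{B/2}\frac12\Pr[B-S_v>2x]\,dx=\frac{\mathbb E(B-S_v)_+}{8\mu(H)+2B}\ge\frac{\epsilon}{2+8\mu(H)/B}.$$

Multiply by $\mathcal R(v)$ and sum over $v$. ∎

The next lemma plays the role of the tree decomposition in [4], but it does not charge for one root path. For $w>0$, define

$$\mathrm{off}_w(H)=\min_{v\in H}\mu_w(H\setminus D(v)).$$

**Lemma 3.** *Let $H$ be a rooted subtree with $\mathrm{off}_w(H)\le xw$, and suppose that $\Pr[S_v\le B-w]\ge\eta>0$ for all $v\in H$. Then $\mathcal R(H)\le(2+8x)\,\mathrm{SET}/\eta$.*

*Proof.* Contract the minimizing path into the root. A depth-first tour of the resulting tree, with edge lengths $\mu_w$, has length at most $2xw$. Group the vertices by their first-visit times, using at most $1+4x$ intervals of length $w/2$.

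Each group lies in a connected subtree of length at most $w/2$. After undoing the contraction, it therefore lies in a rooted subtree $D(v)\cup F$, where $v\in H$, $F\cap D(v)=\emptyset$ and $\mu_w(F)\le w/2$. Markov's inequality gives $\Pr[C(F)<w]\ge1/2$, so

$$\mathrm{SET}\ge\tfrac12\Pr[S_v\le B-w]\cdot\mathcal R(D(v)\cup F).\tag{1}$$

Summing over the groups proves the lemma. ∎

### 3.2 A Decoupling Inequality

We first combine the maximal inequality with a count of rare events.

**Lemma 4.** *Let $Y_1,\dots,Y_n\in[0,K]$ be adapted, each with conditional mean $1$. For $1\le l\le k$, let $E_i^l$ be an event determined at step $i$, with conditional probability $p_i^l$ given the past. Fix $M_0,u_1,\dots,u_k>0$. The probability that there exist $t$ and $i_1<\dots<i_k\le t$ such that*

$$\prod_{i\le t}Y_i\ge M_0,\qquad\text{and for every }l,\quad E^l_{i_l}\text{ occurs and }\sum_{i\le t}p_i^l\le u_l,$$

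*is at most $M_0^{-1}\prod_l(Ku_l)$.*

*Proof.* Let $Q$ be the measure with density $\prod_{i\le n}Y_i$. Splitting the event according to the first suitable $t$ shows that its probability is at most $1/M_0$ times its $Q$-probability.

Discard $E_i^l$ whenever $\sum_{j\le i}p_j^l>u_l$. Under $Q$, given any history, the expected number of later occurrences of the remaining events $E_i^l$ is at most $Ku_l$. Apply this for $l=k,k-1,\dots,1$. The expected number of increasing tuples of occurrences is then at most $\prod_l(Ku_l)$. ∎

From now on, $L$ is a parameter exceeding a sufficiently large absolute constant. We write $x\lesssim y$ if $x\le e^{O(L/\ln L)}y$, with an absolute implied constant.

Let $X_1,\dots,X_n\in[0,2]$ be adapted. Let $\pi_i$ be the conditional law of $X_i$ given the past, and let $m_i$ be a median of $\pi_i$. Given the entire run, draw independent variables $X_i'\sim\pi_i$. We write $\Pr'$ and $\mathbb E'$ for probability and expectation over this second draw.

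**Theorem 5.** *Let $\eta,\sigma\in[e^{-L},1]$ and $\Delta\ge\sigma$. Call a time $t$ exceptional if*

- *(a) $\sum_{i\le t}\mathbb E'X_i'\le L^2$;*
- *(b) $X_i\ge m_i-\Delta$ for all $i\le t$;*
- *(c) $\Pr'\big[\sum_{i\le t}X_i'\le\sum_{i\le t}X_i+\sigma\big]\le\eta$.*

*Then*

$$\Pr[\text{some time is exceptional}]\lesssim\min\{\eta^{1/2},\,(\eta^2\Delta/\sigma)^{1/3}\}.$$

*Proof.* We may assume that $\Delta\le2$. The claimed bound is at least $e^{-L}$, so we may discard events of probability $\lesssim e^{-L}$. The quantities below are defined for a given run and a time $t$ satisfying (a) and (b). Sums over $i$ run over $i\le t$.

**Step 1: separating the jumps.** Let $\nu=\lfloor(\log_2L)/6\rfloor$, and consider the *levels* $h_j=2^j\sqrt L\le L^{2/3}$ for $1\le j\le\nu$. For a level $h$, let $q_i$ be the least number with $\Pr'[X_i'\le q_i]\ge e^{-2h}$. Then

$$\Pr{}'[X_i'<q_i]\le e^{-2h},\qquad q_i\le m_i\le2\mathbb E'X_i'.$$

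Let $a$ be the least number of the form $2^j\sigma/L$, $j\ge0$, such that

$$\sum_i\Pr{}'[X_i'<q_i-a]\le e^{-h}.\tag{2}$$

There are $O(L)$ possible values of $a$. Write

$$X_i=\hat X_i-J_i,\qquad \hat X_i=\max\{X_i,q_i-a\},$$

and decompose $X_i'$ in the same way. Step $i$ is a *jump* if $J_i>0$. Let $k$ be the number of jumps up to time $t$.

We claim that, outside an event of probability $e^{-L}$, every $t$ has a level with $kh\le8L/\nu$. Suppose that $t$ has none, and set $n_j=\lceil2L/(\nu h_j)\rceil$. Since $\sum_{j'\ge j}n_{j'}\le8L/(\nu h_j)$, we can choose disjoint sets of $n_j$ jumps of level $h_j$, working downwards from $j=\nu$. At most $\sqrt L$ steps are chosen in total.

Fix the values of $a$ at all levels, and the order in which the levels occur among the chosen steps. There are $O(L)^\nu\nu^{\sqrt L}\le e^L$ choices. For each choice, (2) and Lemma 4 with $Y_i=1$ bound the probability by $\exp(-\sum_jn_jh_j)\le e^{-2L}$. This proves the claim.

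We use the first level with $kh\le8L/\nu$. For this level,

$$k\le\sqrt L,\qquad L^{O(k+1)}e^{O(kh)}\lesssim1.\tag{3}$$

**Step 2: reproducing the remainder.** For $0\le\lambda\le\bar\lambda:=8h/a$, put

$$Y_i(\lambda)=\frac{e^{-\lambda\hat X_i}}{\mathbb E'e^{-\lambda\hat X_i'}}\le e^{2h+\lambda a}\le e^{10h},\qquad\psi(\lambda)=\sum_i\ln Y_i(\lambda).$$

Let $\psi^*$ be the maximum of $\psi$ on $[0,\bar\lambda]$. Let $M\ge1$ be the maximum of $e^{\psi}$ over the grid consisting of $0$ and the numbers $L^{-2}(1+1/L)^j\le\bar\lambda$, $j\ge0$. The grid has $O(L^2)$ points.

The function $\psi$ is concave and $\psi(0)=0$. Jensen's inequality and (a) give $\psi(\lambda)\le\lambda\sum_i\mathbb E'\hat X_i'\le3\lambda L^2$. Hence $\ln M\ge\psi^*/(1+1/L)-3$. We show that

$$M<e^{2L-5}\quad\Longrightarrow\quad\Pr{}'\Big[\sum_i\hat X_i'\le\sum_i\hat X_i+\sigma/2\Big]\gtrsim\frac1M.\tag{4}$$

The hypothesis gives $\psi^*\le2L$ and $\psi^*\le\ln M+5$. Define $Y_i'(\lambda)$ from $\hat X_i'$ in the same way as $Y_i(\lambda)$. Let $Q_\lambda$ be the product measure with density $e^{\Lambda}$ relative to $\Pr'$, where $\Lambda=\sum_i\ln Y_i'(\lambda)$. The mean of $\Lambda$ under $Q_\lambda$ is the relative entropy

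$$I(\lambda)=\sum_iI_i(\lambda),\qquad I_i(\lambda)=\mathbb E'[Y_i'\ln Y_i'-Y_i'+1].$$

For $b\ge0$ and $0<y\le e^b$, elementary calculus gives $y\ln^2y\le(2+b)(y\ln y-y+1)$. So the variance of $\Lambda$ under $Q_\lambda$ is at most $12hI(\lambda)$.

Let $f(\lambda)=I(\lambda)-\psi(\lambda)+\lambda\sigma/2$. We check that $f(\bar\lambda)>L$. If $a=\sigma/L$, this follows from $\bar\lambda\sigma/2=4hL$. Otherwise, the numbers $\theta_i=\Pr'[X_i'<q_i-a/2]\le e^{-2h}$ sum to more than $e^{-h}$, by the minimality of $a$. Let $Z_i=\mathbb E'e^{-\bar\lambda(\hat X_i'-q_i)}$.

- If $Z_i\le2$, then $Y_i'\ge e^{4h}/2$ with probability at least $\theta_i$. So $I_i(\bar\lambda)\ge e^{2h}\theta_i$.
- If $Z_i>2$, then the event $X_i'<q_i$ has probability at least $1/2$ under $Q_{\bar\lambda}$, and at most $e^{-2h}$ under $\Pr'$. So $I_i(\bar\lambda)\ge h-\ln2\ge1\ge e^{2h}\theta_i$.

Thus $I(\bar\lambda)\ge e^h>3L$, and again $f(\bar\lambda)>L$.

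Since $f$ is continuous and $f(0)=0$, there is a $\lambda>0$ with $f(\lambda)=d:=20\sqrt{hL}$. For this $\lambda$ we have $I(\lambda)\le\psi^*+d\le3L$. Chebyshev's inequality gives $Q_\lambda[|\Lambda-I(\lambda)|\le d]\ge1/2$. On that event,

$$\psi(\lambda)-\lambda\sigma/2\le\Lambda\le\psi^*+2d.$$

The left inequality is exactly the event in (4). The right inequality shows that its $\Pr'$-probability is at least $\frac12e^{-\psi^*-2d}$. As $d=O(L^{5/6})$, this proves (4).

**Step 3: assigning weights to the jumps.** Let $i_1<\dots<i_k$ be the jumps, and let $i_0=0$. The $l$-th *segment* is $(i_{l-1},i_l]$. For fixed $h$ and $a$, the segment containing a step is known before that step.

Ignore the jumps of size $J_{i_l}<\sigma/(4L)$. Their total size is at most $\sigma/4$. For each other jump, round $J_{i_l}$ down to a number $s_l$ of the form $(1+1/L)^j\sigma/(4L)$. For $i$ in its segment put $p_i=\Pr'[J_i'\ge s_l]$, and let

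$$\beta_l=\sum p_i-\max p_i,$$

with the sum and maximum taken over the segment. Write $\langle y\rangle$ for the least integer power of $2$ that is at least $\max\{y,e^{-2L}\}$. We distinguish two types of jumps.

- The jump is *light* if $p_{i_l}\le\langle\beta_l\rangle$. Its weight is $u_l=\langle\beta_l\rangle$.
- Otherwise it is *heavy*. Its weight is $u_l=\langle\Pr'[J_{i_l}'\ge J_{i_l}]\rangle$.

Let $u_*$ and $u_{**}$ be the weights of the light jumps of largest and second largest size. Round the size of the largest light jump down to a multiple $s$ of $\sigma/4$. Give this jump the alternative weight

$$\tilde u=\Big\langle\sum\Pr{}'[J_i'>0,\ J_i'\ge s]\Big\rangle,$$

again summing over its segment. Any of $u_*,u_{**},\tilde u$ that is undefined is set to $1$. All weights are at most $1$. Put

$$\Pi=M^{-1}\prod_lu_l,\qquad\tilde\Pi=\Pi\cdot\tilde u/u_*.$$

We claim that for every $y>0$,

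$$\Pr[\exists t:\Pi\le y]\lesssim y,\qquad\Pr[\exists t:\tilde\Pi\le y]\lesssim y\Delta/\sigma.\tag{5}$$

Fix $h$, $a$, $k$, and the grid point $\lambda$ attaining $M$. Also fix which jumps are ignored, light or heavy, and all the numbers $s_l$, $\langle\beta_l\rangle$ and $u_l$. For each $k$ there are $L^{O(k+1)}$ choices. Apply Lemma 4 with the factors $Y_i(\lambda)$, with $M_0=\prod_lu_l/y$, and with the following events for steps $i$ in segment $l$.

- For a light jump, use $\{p_i\le\langle\beta_l\rangle,\ J_i\ge s_l\}$. The conditional probabilities sum to at most $\beta_l+\langle\beta_l\rangle\le2u_l$.
- For a heavy jump, use $\{p_i>\langle\beta_l\rangle,\ \Pr'[J_i'\ge J_i]\le u_l\}$. Only one step of the segment satisfies the first condition. The second has conditional probability at most $u_l$, because $J_i$ and $J_i'$ have the same law given the past.

The resulting bound is $(2e^{10h})^ky$, so (3) gives the first part of (5).

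For the second part, also fix the index of the largest light jump and the values $s$ and $\tilde u$. Use the events $\{J_i>0,\ J_i\ge s\}$ in its segment. By (b), every jump has size at most $\Delta$, so there are $O(\Delta/\sigma)$ choices of $s$. This proves (5).

By (5), we may discard the event that $\min\{\Pi,\tilde\Pi\}\le e^{5-2L}$ for some $t$. Then (4) applies, and each weight is less than twice the number that was rounded to obtain it.

**Step 4: reproducing the jumps.** By (2), in the segment of a light jump, at least one $J_i'$ reaches $s_l$ with probability at least $\beta_l/2\ge u_l/4$. At least two do so with probability at least

$$\frac12\sum_{i<j}p_ip_j\ge\frac{\beta_l^2}4\ge\frac{u_l^2}{16}.$$

A heavy jump is matched at its own step with probability at least $u_l/2$. The largest light jump is matched to within $\sigma/4$ with probability at least $\tilde u/4$. Different segments are independent under $\Pr'$.

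Rounding a light jump loses at most $s_l/L$, and $k\le L$. One extra jump of size $s_l$ therefore pays for the rounding of this jump and of all light jumps that are no larger. This gives two ways to obtain $\sum_iJ_i'\ge\sum_iJ_i-\sigma/2$. In both, every non-ignored jump not mentioned is matched once.

1. Duplicate the largest light jump. This has probability $\gtrsim u_*\prod_lu_l$.
2. Match the largest light jump to within $\sigma/4$, and duplicate the second largest. This has probability $\gtrsim u_{**}(\tilde u/u_*)\prod_lu_l$.

The event $\sum_iJ_i'\ge\sum_iJ_i-\sigma/2$ and the event in (4) are both decreasing in $X'$. Together they imply the event in (c). At an exceptional time, Harris's inequality thus gives

$$\eta\gtrsim\Pi u_*,\qquad\eta\gtrsim\tilde\Pi u_{**}.$$

Since $\Pi\le u_*u_{**}$, we obtain $\Pi^2\lesssim\eta$ and $\Pi^2\tilde\Pi\lesssim\eta^2$. By (5), the first has probability $\lesssim\eta^{1/2}$. For $y=(\eta^2\Delta/\sigma)^{1/3}$, the second implies $\Pi\lesssim y$ or $\tilde\Pi\lesssim y\sigma/\Delta$. By (5) again, this has probability $\lesssim y$. ∎

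## 4 Spider Graphs

Let $\gamma>0$ and $F_v=\Pr[C(D(v))\le B]$. We split each reward into the parts $(1-F_v)\mathcal R(v)$ and $F_v\mathcal R(v)$. The first part is charged to the logarithm of the amount already spent.

**Lemma 6.** *On a spider, $\mathbb E\sum_{v\in T}(1-F_v)\mathcal R(v)\le(1+\log_2(B/\gamma))\,\mathrm{NA}$.*

*Proof.* For a probed vertex $u\ne r$, let $s_u$ be the amount spent before probing it, and let $\sigma_u=s_u+\gamma\le B$. Let $C'$ be an independent copy of the costs, and let $u^-$ be the parent of $u$. Define

$$\omega_u=\Pr{}'[C'(D(u^-))\le\sigma_u]\cdot\mathbb E'\min\{C'(u)/\sigma_u,1\}.$$

This number is known before $u$ is probed.

We first show that every $v\in T$ satisfies

$$\sum_{u\in D(v)\setminus\{r\}}\omega_u\ge1-F_v.\tag{6}$$

Suppose that $C'(D(v))>B$, and let $z$ be the first vertex of the path with $C'(D(z))>\sigma_z$. The numbers $\sigma_u$ do not decrease along the path. So every $u$ up to $z$ satisfies $C'(D(u^-))\le\sigma_u$, and the terms $\min\{C'(u)/\sigma_u,1\}$ of these vertices sum to at least $1$. Taking the expectation over $C'$ gives (6).

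Given the history before $u$ is probed, the expected reward collected at or below $u$ is at most

$$\sum_{v:\,u\in D(v)}\mathcal R(v)\Pr{}'[C'(D(v)\setminus D(u^-))\le1-s_u].$$

Its product with $\Pr'[C'(D(u^-))\le\sigma_u]$ is at most $\sum_{v:\,u\in D(v)}\mathcal R(v)F_v$. This is at most $\mathrm{NA}$, since these vertices lie on one leg. By (6), the quantity in the lemma is therefore at most

$$\mathrm{NA}\cdot\mathbb E\sum_{u\text{ probed}}\min\{C(u)/\sigma_u,1\}.$$

Now use $\min\{x,1\}\le\log_2(1+x)$. The terms of the successful probes telescope to at most $\log_2(B/\gamma)$. An unsuccessful last probe adds at most $1$. ∎

**Theorem 7.** *For $0<\gamma\le1$, every spider has gap at most $\log_2(1/\gamma)+42$.*

*Proof.* It remains to bound $\mathbb E\sum_{v\in T}F_v\mathcal R(v)$. Following [4], we treat the vertices with $\mu(D(v))\le B/2$ separately. By Lemma 1 and Lemma 2 with $\epsilon=1/2$, they contribute at most $36\,\mathrm{NA}$.

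The other vertices of $T$ lie on at most $2\mu(T)/B$ legs, and each leg contributes at most $\mathrm{NA}$. Their expected contribution is at most $4\,\mathrm{NA}$. Add Lemma 6 and use $B\le2$. ∎

## 5 Bounded Weighted Depth Trees

In this section the weighted depth is at most $B(1-\epsilon)$. Applying Lemma 2 to $T$, and then Lemma 1, gives the following bound.

**Theorem 8.** *For all $0\le\gamma\le1$, we have $G(\epsilon,\gamma)\le18/\epsilon$.*

Now let $\gamma>0$. We replace every cost by its truncation at $B$, and put

$$L=2\ln\frac1{\epsilon\gamma},\qquad g=\min\{\epsilon^{-1/2},\gamma^{-1/3}\}\ge1.$$

Since $\mathbb E(B-S_v)_+\ge B\epsilon$, every vertex satisfies

$$\Pr[S_v\le B-w]\ge\epsilon-w\qquad\text{for all }w>0.\tag{7}$$

Lemma 3 with $w=\epsilon/2$ then gives the crude bound

$$\mathcal R(T)\le O\big((1+\mu(T))/\epsilon^2\big)\cdot\mathrm{SET}.\tag{8}$$

If $L$ is bounded, this and Lemma 1 give $\mathrm{OPT}=O(\mathrm{SET})$. So we assume that $L$ is large.

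Let $W$ be the set of numbers $2^j\gamma/L^2\le1/2$ with $j\ge0$. Then $|W|=O(L)$. When $\mu(T)\le8L$, define the *scale* $w(T)$ as the least $w\in W$ with $\mathrm{off}_w(T)\le L^2w$. It exists because the largest element of $W$ exceeds $1/4$. By minimality, $w=w(T)$ satisfies

$$w=\gamma/L^2,\qquad\text{or}\qquad\mu_w(T\setminus D(v))>L^2w/2\ \text{ for all }v\in T.\tag{9}$$

### 5.1 Bad Vertices

Fix $w\in W$ and $\eta\in[e^{-L},1/50]$. Call $v$ *bad* if $\Pr[S_v\le B-w]<\eta$. We first show that the depth bound forces the cost of a path to a bad vertex to be concentrated.

Let $\rho=100(w+\eta)$, and let $P$ be the union of the sets $D(v)$ over all bad $v$. Let $m_u$ be a median of $C(u)$ for $u\in P$, and let $m_u=0$ otherwise. Let $A(u)$ be the point of $[m_u-\rho,m_u+\rho]$ closest to $C(u)$. Put

$$\bar A(u)=\mathbb EA(u),\qquad b(u)=(m_u-\rho-C(u))_+.$$

The variable $A(u)$ is at least $(m_u-\rho)_+$ and ranges over an interval of length at most $2\rho$. Also, $m_u\le2\mu(u)$. It follows that

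$$C(u)\ge A(u)-b(u),\quad b(u)\le\bar A(u),\quad\operatorname{Var}A(u)\le2\rho\bar A(u),\quad\mu_w(u)\le\bar A(u)\le3\mu(u).$$

**Lemma 9.** *There is an absolute constant $\kappa\ge1$ such that every bad vertex $v$ satisfies*

$$\sum_{u\in D(v)}\Pr[b(u)>0]\le2\eta,\qquad\operatorname{Var}A(D(v))\le\kappa\rho^2,\qquad\bar A(D(v))\ge B-\kappa\rho.$$

*Proof.* Let $S=S_v$ and $x=B-w$. Then

$$\mathbb E(S-x)_+=\mathbb ES-x+\mathbb E(x-S)_+\le w+2\eta.$$

So $\Pr[S>x+\rho]\le0.02$, while $\Pr[S\le x]<\eta\le0.02$.

For $u\in D(v)$, let $S^u=S-C(u)+m_u$. This variable is independent of $C(u)$. Since $m_u$ is a median, both $\Pr[S^u>x+\rho]$ and $\Pr[S^u\le x]$ are at most $0.04$.

Let $p=\sum_{u\in D(v)}\Pr[b(u)>0]$. Let $N$ count the vertices $u\in D(v)$ with $b(u)>0$ and $S^u\le x+\rho$. Then $\mathbb EN\ge0.96p$ and $\mathbb EN^2\le p+p^2$, and $N>0$ implies $S<x$. The second moment method gives $\eta\ge0.92p/(1+p)$, so $p\le2\eta$. The symmetric argument gives $\sum_{u\in D(v)}\Pr[C(u)>m_u+\rho]\le0.04$.

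Hence $A(D(v))\in(x,x+\rho]$ with probability at least $0.88$. The Berry–Esseen bound gives the estimate for the variance. Chebyshev's inequality then gives the estimate for the mean. ∎

**Lemma 10.** *The probability that $\mu(T)\le8L$, that $w(T)=w$, and that $T$ contains a bad vertex is $\lesssim\eta g$.*

*Proof.* We first exclude two kinds of unusually large savings. For a rooted subtree $H$, let

$$U(H)=\bar A(H)-\max_{v\in H}\bar A(D(v)).$$

This quantity does not decrease as $H$ grows. Suppose that $U(H)\le2z$. We have $b=0$ outside $P$, and the vertices of $P$ on the maximizing path all lie on the path to a single bad vertex. Applying Lemma 9 on and off the maximizing path gives

$$\sum_{u\in H}\mathbb E\min\{b(u),z\}\le2\eta z+2\eta U(H)\le6\eta z.$$

Whether a probe keeps $U$ at most $2z$ is known before its cost is revealed. So the sum of $\min\{b(u),z\}$ over all such probes has expectation at most $6\eta z$. By Markov's inequality,

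$$\Pr[U(T)\le2z,\ b(T)\ge z/3]\le18\eta.\tag{10}$$

Let $z_0=300\kappa L\rho$. For $z\ge z_0$, Freedman's inequality gives

$$\Pr\Big[\bar A(T)-A(T)\ge z/3,\ \sum_{u\in T}\operatorname{Var}A(u)\le5\rho z\Big]\le e^{-z/(102\rho)}\le\eta.\tag{11}$$

Discard the events in (10) and (11) for $z=z_0$ and for all $z=2^jz_0\le25L$, $j\ge1$. Their total probability is $O(L\eta)$.

Consider a remaining run in the event of the lemma, with a bad vertex $v\in T$. Let

$$Z=\gamma+\bar A(T\setminus D(v)).$$

Then $U(T)\le Z\le25L$. Suppose that $Z\ge z_0$, and choose $z=2^jz_0$ with $z\le Z<2z$. The variances on $T$ sum to at most $\kappa\rho^2+4\rho z\le5\rho z$. Since $C(T)\le1$, we also have

$$\bar A(T)-A(T)+b(T)\ge\bar A(T)-1\ge Z-\kappa\rho\ge2z/3.$$

So one of the discarded events occurs, a contradiction. Therefore $Z<z_0$, and hence also $b(T)<z_0/3$.

*Case $\eta\le w$.* Here $z_0=O(Lw)$, whereas (9) gives $Z\ge L^2w/2$. So no run remains.

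*Case $\eta>w$.* By (7), the existence of a bad vertex implies $\eta>\epsilon/2$. Let $X(u)=C(u)$ for $u\in P$, and $X(u)=\min\{C(u),w\}$ otherwise. Apply Theorem 5 to these variables in probing order, padded with zeros. Use $\sigma=\gamma/2$ and $\Delta=L^2\eta\ge\gamma$, with $2\eta$ in place of $\eta$. We check that the time at which $T$ is completed is exceptional.

Condition (a) follows from $\mu(T)\le8L$. For (b), each $X(u)$ with $u\in T$ is at most $\rho+z_0=O(L\eta)$ below its median.

For (c), it suffices to show that $\Pr'[X'(T)\le1+\gamma/2]\le2\eta$. If $w=\gamma/L^2$, then $1+\gamma/2\le B-w$, and the bound holds because $v$ is bad. Otherwise, by (9), $X'(T\setminus D(v))$ dominates a sum of independent $[0,w]$-valued variables with mean at least $L^2w/2$. It is thus less than $w$ with probability at most $e^{1-L^2/4}\le\eta$. When it is at least $w$, the event $X'(T)\le B$ forces $X'(D(v))\le B-w$, which has probability less than $\eta$.

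By Theorem 5, the remaining runs have probability $\lesssim\min\{\eta^{1/2},\eta\gamma^{-1/3}\}$. Since $\eta>\epsilon/2$, this is $\lesssim\eta g$. ∎

### 5.2 Putting Things Together

**Theorem 11.** *Let $0<\epsilon\le1/2$, $0<\gamma\le1$ and $L=2\ln(1/(\epsilon\gamma))$. Every tree of weighted depth at most $B(1-\epsilon)$ satisfies*

$$\mathrm{OPT}\le\min\{\epsilon^{-1/2},\gamma^{-1/3}\}\cdot e^{O(L/\ln L)}\cdot\mathrm{SET}.$$

*Proof.* By (8) and Lemma 1, the runs with $\mu(T)>8L$ contribute $O(Le^{-2L}/\epsilon^2)\,\mathrm{SET}=O(\mathrm{SET})$.

For the other runs, let $p(T)$ be the minimum of $\Pr[S_v\le B-w]$ over $v\in T$, evaluated at $w=w(T)$. Lemma 10 and a union bound over $W$ give

$$\Pr[\mu(T)\le8L,\ p(T)<\eta]\lesssim\eta g\qquad\text{for }e^{-L}\le\eta\le1/50.$$

By (8), the runs with $p(T)<e^{-L}$ contribute $\lesssim ge^{-L}\epsilon^{-2}\,\mathrm{SET}\le g\,\mathrm{SET}$.

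On the remaining runs, Lemma 3 gives $\mathcal R(T)\le O(L^2)\,\mathrm{SET}/p(T)$. The expectation of $1/p(T)$ over these runs is at most

$$50+\int_{50}^{e^L}\Pr[\mu(T)\le8L,\ p(T)<1/y]\,dy\lesssim g.\qquad∎$$

*Remark.* The proof uses $\mathrm{SET}$ only through (1), for $O(L)$ values of $w$ and for probabilities at least $(\epsilon\gamma)^2$. For fixed $v$ and $w$, choosing $F$ is a knapsack problem over rooted subtrees, which has a fully polynomial approximation scheme [10]. The probabilities can be estimated by sampling. Given the truncated means and samples of the costs, a set strategy with the guarantee of Theorem 11 can thus be found, with high probability, in time polynomial in the input size, $1/\epsilon$ and $1/\gamma$.

## 6 Examples

We now give the lower bounds. They hold against all lists, regardless of how the lists are computed.

*Example 12.* Let $m\ge2$ and $1\le K\le m$ be integers, and put $q=1/m^2$ and $n=Km$. The tree is a path $r,v_1,\dots,v_n$, with a leaf $u_i$ attached to each $v_i$. The leaves have reward $1$, and all other rewards are $0$.

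The path consists of $K$ blocks of $m$ edges. For $0\le b<K$ and $1\le j\le m$, let

$$\theta_b=\frac{(2m)^{2(b+1-K)}}{4m^3},\qquad c_{bm+j}=j\,\theta_b,\qquad d_i=\sum_{l<i}c_l.$$

Every edge is *free*, meaning that it costs $0$, with probability $q$. Otherwise $C(v_i)=c_i$ and $C(u_i)=1-d_i$.

*Claim.* Example 12 has weighted depth at most $1-1/(2m^2)$. If $0\le\gamma\le(2m)^{-2K-1}$, its gap is at least $Km/12$.

*Proof.* We have $c_i\le q/4$ and $d_i\le nq/4\le1/4$. Hence

$$\mu(D(u_i))\le d_i+c_i+(1-q)(1-d_i)=1+c_i-q(1-d_i)\le1-q/2.$$

An adaptive strategy follows the path until it meets a free edge, say the one entering $v_i$. It has then spent exactly $d_i$, so it can afford $u_i$. Since $nq\le1$,

$$\mathrm{OPT}\ge1-(1-q)^n\ge nq/2.$$

Now consider a list, and let $u_i$ be its first leaf, with $i=bm+j$. The numbers $c_l$ in the blocks before block $b$ sum to at most $m^2\sum_{b'<b}\theta_{b'}\le\theta_b/3$. Suppose that the edges entering $u_i$ and $v_i$ are not free, and that at most one earlier edge of block $b$ is free. Then

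$$C(D(u_i))\ge1+j\theta_b-(j-1)\theta_b-\theta_b/3>1+\theta_0/2\ge1+\gamma.$$

So the list collects its first leaf with probability at most $2q+\binom m2q^2\le5q/2$.

Two leaf edges that are not free cost at least $3/2>B$ together. For $s\ge2$, the list can therefore collect its $s$-th leaf only if at least $s-1$ of its first $s$ leaf edges are free. As $q\le1/4$,

$$\mathrm{NA}\le\frac{5q}2+\sum_{s\ge2}sq^{s-1}\le6q.\qquad∎$$

**Theorem 13.** *For $0<\epsilon\le1/2$ and $0<\gamma\le1$,*

$$G(\epsilon,\gamma)=\Omega\big(\min\{\epsilon^{-1/2},\gamma^{-1/3}\}\big),\qquad G(\epsilon,0)=\Omega(1/\epsilon).$$

*Both bounds hold on caterpillars of weighted depth at most $1-\epsilon$, with rewards in $\{0,1\}$ and at most two possible costs per edge.*

*Proof.* For the first bound, use Example 12 with $K=1$ and $m=\lfloor\min\{(2\epsilon)^{-1/2},\gamma^{-1/3}/2\}\rfloor$. For the second, use $K=m=\lfloor(2\epsilon)^{-1/2}\rfloor$. If $m<2$, the claimed bound is a constant, and a single edge of cost $0$ suffices. ∎

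The second choice also works for $0<\gamma\le(2m)^{-2m-1}$. So the factor $(\epsilon\gamma)^{-o(1)}$ in our upper bound cannot be replaced by $\epsilon^{-o(1)}$ uniformly in $\gamma$.

Finally, we adjust the parameters of the spider from [1] to match Theorem 7.

*Example 14.* Let $0<\gamma\le1/8$, $n=\lfloor\log_2(1/\gamma)\rfloor-2$ and $0<q<1$. The spider has $n$ legs of two edges each. The first edge of leg $i$ is free with probability $q$, and costs $2^i\gamma$ otherwise. The second edge always costs $1-(2^i-2)\gamma$. The leaves have reward $1$, and all other rewards are $0$.

*Claim.* For $0<\gamma\le1$, the supremum of the gap over spiders is at least $\log_2(1/\gamma)-3$.

*Proof.* The claim is trivial for $\gamma>1/8$, so consider Example 14. Any two second edges cost at least $3/2>B$ together, so a list can collect only its first leaf. This requires the first edge of that leg to be free, since otherwise the leg costs $1+2\gamma$. Thus $\mathrm{NA}\le q$.

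An adaptive strategy probes the first edges in increasing order until one is free. If this happens in leg $i$, it has spent $(2^i-2)\gamma$ and can finish that leg. The gap is therefore at least $(1-(1-q)^n)/q$, which tends to $n$ as $q\to0$. ∎
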